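\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cy}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
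\newcommand{\ba}{\mathbf{a}}\newcommand{\bee}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}\newcommand{\bDelta}{\boldsymbol{\Delta}}

\begin{document}

\title{\bf Minimax Sufficient Dimension Reduction in High Dimensional Heavy-Tailed Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy-tailed covariates are usually regarded as an obstacle to sufficient dimension reduction, and robust methods aim to get back the Gaussian rate $\sqrt{p/n}$. We show that one can often do much better, and we determine by how much. The covariates are elliptical with tail index $\alpha>0$ and unknown location, scatter and radial law. The central subspace has dimension $K$, and the slope of the unknown link grows like that of a polynomial of degree $k$. We find the minimax rate, up to constant factors, for all $\alpha$, $k$ and $K$, and for $p$ as large as a small multiple of $n$. It is faster than $\sqrt{p/n}$ exactly when $\beta=\alpha/k\le2$. For $\beta<2$ and $K\ge2$ it equals
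\[
\max\big\{\sqrt p\;n^{-(K+2)/(2K+2\beta)},\ (p/n)^{1/\beta}\big\}.
\]
Single index models have further phases. With a link of quadratic growth and fixed $p$, for example, the rate is $n^{-3/5}$ under $t(3)$ covariates and $1/(n\log n)$ under Cauchy covariates. The rate is attained by repeatedly correcting a rough estimate, such as a sliced inverse regression estimate, with a second-order U-statistic. No moments of the covariates or of the noise are required. The matching lower bound holds locally around the links of the class, and discarding the extreme observations loses the whole gain.
\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Central subspace; Elliptical distribution; Heavy tails; Minimax rate; Sliced inverse regression; U-statistic.
\end{quote}
\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62H12, 62C20; secondary 62G20
\end{quote}

\section{Introduction}\label{s1}

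Consider a response $Y\in\R$ and covariates $\bX\in\R^p$. Sufficient dimension reduction looks for a $p\times K$ matrix $\bB$ such that $Y$ and $\bX$ are independent given $\bB^\T\bX$. The smallest column space of such a matrix is the central subspace \citep{Cook1998}. Its estimators include sliced inverse regression \citep[SIR;][]{Li1991}, sliced average variance estimation \citep{CW1991}, structure adaptation \citep{HJPS2001}, minimum average variance estimation \citep{Xia2002}, contour regression \citep{LZC2005}, the Fourier method \citep{ZZ2006} and semiparametric estimating equations \citep{MZ2012}. For fixed $p$ the benchmark is root-$n$ consistency. For diverging $p$ and light tails, \citet{LZL2018} proved that SIR is consistent if and only if $p/n\to0$. With Gaussian covariates, fixed $K$ and fixed signal strength, the minimax rate is $\sqrt{p/n}$ \citep{LLHL2021,HTL2023}.

Financial and economic covariates often have polynomial tails, and SIR can then be very inaccurate. \citet{ZCZ2018} documented this for multivariate $t$ and Cauchy covariates. They proposed elliptical sliced inverse regression (ESIR), which is built on the multivariate Kendall's tau matrix. Other remedies project the covariates onto an elliptical contour \citep{WNT2008} or truncate the data \citep{GMW2018,YBWL2017}. All of these methods limit the influence of large observations, and the best rates proved for them are the Gaussian ones.

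\citet{ZCZ2018} also took issue with Remark 4.4 of \citet{Li1991}, which recommends down-weighting or screening out influential design points. They argued that under heavy tails the removal of these points must cost efficiency. This leaves a basic question open. How much information about the central subspace do the tails contain, and how can it be extracted when the link is unknown?

In this paper we answer the question. Let $\alpha$ be the tail index of the covariates, let the gradient of the link at $\bu$ be of order $\|\bu\|^{k-1}$, and put $\beta=\alpha/k$. We prove that the minimax rate is the solution of one explicit equation. It is of order $\sqrt{p/n}$ if $\beta>2$, and smaller by a logarithmic factor if $\beta=2$. If $\beta<2$, it is of order
\begin{equation}\label{1.1}
\max\big\{\sqrt p\;n^{-(K+2)/(2K+2\beta)},\ (p/n)^{1/\beta}\big\},
\end{equation}
except for single index models with $\alpha\le\max(1,k/2)$, where it can be smaller still. So heavy tails make the problem easier by a polynomial factor. This does not require infinite variance, since for a link of quadratic growth it happens whenever $\alpha<4$. The structural dimension $K$ now enters the exponent of $n$, and the dependence on $p$ changes at $p=n^{K/(K+\beta)}$.

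Rates faster than root-$n$ are known in two neighboring settings. In linear regression with fixed $p$, light-tailed noise and regressors of tail index $\alpha<2$, the rate is $n^{-1/\alpha}$; see \citet{DW1997} for regression with infinite variance. Our lower bound shows that an unknown link costs a polynomial factor relative to this rate. In a single index model with random walk regressors and an integrable link, \citet{DGT2016} obtained the rate $n^{-3/4}$. They explained it by observations that are far out while their index is moderate. The same effect produces one of our single index phases. We know of no earlier published minimax theory for the central subspace that captures the effect of the tail index.

Section \ref{s2} describes the covariates and their standardization. Section \ref{s3} introduces the estimator and its contraction property. Section \ref{s4} states the minimax theorem, and Section \ref{s5} evaluates it on standard models. Section \ref{s6} discusses limitations, and Section \ref{s7} contains the proofs.

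\section{Background}\label{s2}

\subsection{Elliptical distribution}

We assume that
\[
\bX=\bmu+R\,\bSigma^{1/2}\bZ,
\]
where $\bZ$ is uniform on the sphere of radius $\sqrt p$, the radius $R>0$ is independent of $\bZ$, and $\bSigma$ is positive definite. The scale is fixed by $\tr\bSigma=p$. The condition number of $\bSigma$ is arbitrary. For constants $\alpha>0$ and $L\ge2$ we require
\begin{itemize}
\item[(C1)] $L^{-1}s^{-\alpha}\le\Pb(R>s)\le Ls^{-\alpha}$ for all $s\ge1$.
\end{itemize}
The multivariate $t$ distribution with $\alpha$ degrees of freedom satisfies (C1) with an $L$ that does not depend on $p$.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\jp{\bu}=1\vee\|\bu\|$. Positive constants $c$ and $C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $K$, $\alpha$, $L$ and the exponent $k$ of (C2) below, unless we say otherwise. Throughout, $p\ge2K+3$.

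\subsection{Multivariate Kendall's tau and Tyler's estimator}

The multivariate Kendall's tau matrix $\bM$ is the second moment matrix of the direction of $\bX-\widetilde\bX$, where $\widetilde\bX$ is an independent copy of $\bX$. It has the eigenvectors of $\bSigma$ \citep{HL2018}, but is in general not proportional to $\bSigma$. For $p=2$, for instance, $\bM=\bSigma^{1/2}/\tr\bSigma^{1/2}$. Standardizing by $\bM$, as ESIR does, can therefore bias the estimated directions.

We use instead the linear transformation after which the directions of the differences are isotropic. This is the estimator $\widehat\bSigma$ of \citet{Tyler1987} applied to differences, as in \citet{Dumbgen1998}. Given $m$ disjoint differences $\bz_j=\bX_{2j}-\bX_{2j-1}$, it solves
\[
\frac pm\sum_{j=1}^m\frac{\bz_j\bz_j^\T}{\bz_j^\T\widehat\bSigma^{-1}\bz_j}=\widehat\bSigma,\qquad\tr\widehat\bSigma=p.
\]
The $\bz_j$ are independent, centered and elliptical with shape $\bSigma$. For such data, Theorem 1.1 of \citet{LR2025} states that, with universal constants,
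\begin{equation}\label{2.1}
\Pb\big(\|\bI-\bSigma^{1/2}\widehat\bSigma^{-1}\bSigma^{1/2}\|\le\delta\big)\ge1-e^{-c\delta^2m}\qquad\text{if }\delta\le c\text{ and }m\ge Cp/\delta^2.
\end{equation}

We split the first third of the $n$ observations into two halves. One half gives $\widehat\bSigma$. The other gives $\widehat\bmu$, where $\widehat\bSigma^{-1/2}\widehat\bmu$ is the coordinatewise median of the vectors $\widehat\bSigma^{-1/2}\bX_i$. For a later observation put
\[
\widehat\bx=\widehat\bSigma^{-1/2}(\bX-\widehat\bmu),\qquad\widehat R=\|\widehat\bx\|/\sqrt p.
\]
Write the polar decomposition $\widehat\bSigma^{-1/2}\bSigma^{1/2}=\bN\bO$, with $\bN$ positive definite and $\bO$ orthogonal. Let $\bx=\bO\bSigma^{-1/2}(\bX-\bmu)$ and $\bnu=\widehat\bSigma^{-1/2}(\bmu-\widehat\bmu)$. Given the first third of the sample, $\bx$ is distributed as $R\bZ$.

\begin{lemma}\label{l1}
Assume {\rm(C1)}. For each $\gamma>0$ there is $C_\gamma$ such that, if $n/p$ is large enough, then with probability at least $1-\gamma$,
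\begin{equation}\label{2.2}
\widehat\bx=\bN\bx+\bnu,\qquad\|\bN-\bI\|\le\delta,\qquad\|\bnu\|\le\delta
\end{equation}
holds with $\delta=C_\gamma\sqrt{p/n}$.
\end{lemma}

The error $\delta$ can be much larger than the rate \eqref{1.1}. We shall see that it does not carry over to the final estimator.

\section{Refined elliptical inverse regression}\label{s3}

\subsection{Sliced inverse regression}

We observe $n$ independent copies of $(\bX,Y)$ from the model
\begin{equation}\label{3.1}
Y=f\big(\bB^\T(\bX-\bmu)\big)+\epsilon,\qquad\bB^\T\bSigma\bB=\bI_K.
\end{equation}
For a real number $k\ge1$, the link and the noise satisfy the following conditions.
\begin{itemize}
\item[(C2)] The link is twice continuously differentiable, with $\|\nabla f(\bu)\|\le L\jp{\bu}^{k-1}$ and $\|\nabla^2f(\bu)\|\le L\jp{\bu}^{2k-2}$. For every $s\ge L$, the Lebesgue average of $\nabla f\nabla f^\T$ over $\{s\le\|\bu\|\le2s\}$ is at least $L^{-1}s^{2k-2}\bI_K$.
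\item[(C3)] The noise is independent of $\bX$, and $\varphi=\E e^{\ii\epsilon}$ satisfies $|\varphi|\ge1/L$.
\end{itemize}
The bound on the Hessian says that $f$ is nearly linear over distances on which it can change by a small fraction of the noise level. The last part of (C2) says that all $K$ directions remain active in the tails. Condition (C3) only fixes the unit of $Y$, and it allows Cauchy noise.

Let $\bP_{\bA}$ be the projection onto the column space of $\bA$. The loss of an estimator $\widehat\bB$ of rank $K$ is
\[
d(\widehat\bB,\bB)=2^{-1/2}\|\bP_{\bSigma^{1/2}\widehat\bB}-\bP_{\bSigma^{1/2}\bB}\|_F.
\]
Thus $1-d^2/K$ is the squared trace correlation of \citet{Li1991}. Our estimators have the form $\widehat\bB=\widehat\bSigma^{-1/2}\bU$, where $\bU$ is $p\times K$ with orthonormal columns. With $\bV=\bO\bSigma^{1/2}\bB$, the true index is $\bV^\T\bx$, and the loss equals
\[
d(\bU):=\|(\bI-\bP_{\bN\bU})\bV\|_F.
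\]

Given slices $I_1,\dots,I_H$ of the range of $Y$, the vectors $\E[\bx\one\{Y\in I_h\}/(1\vee R)]$ lie in the column space of $\bV$, by spherical symmetry. A winsorized version of SIR takes the $K$ leading left singular vectors of their sample analogues, computed from $\widehat\bx$ and $\widehat R$. We say that the \emph{coverage condition} holds if $H\le L$ and the $p\times H$ matrix of population vectors has $K$th singular value at least $1/L$. We need only a rough starting value, and coverage serves only to make it cheap.

\begin{lemma}\label{l2}
Assume {\rm(C1)--(C3)} and \eqref{2.2}, and fix $\kappa_0,\gamma>0$. If $\delta$ and $p/n$ are small enough, there is an estimator $\bU_0$, based on the second third of the sample, with $\Pb(d(\bU_0)\le\kappa_0)\ge1-\gamma$. Under the coverage condition, winsorized SIR is such an estimator.
\end{lemma}

\subsection{Pairwise refinement}

Suppose that the current estimate is wrong by an angle $\rho$. For an observation with radius $R$ and index $\bu$, this changes the regression function by about $\rho R\|\bu\|^{k-1}$. Since the link is unknown, the change can be noticed only by comparison with a second observation whose index lies within about $\|\bu\|^{1-k}$ of $\bu$. Such a neighbor exists with probability of order $\pi_n(\|\bu\|^k)$, where
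\[
\pi_n(t)=1\wedge nt^{-K-\beta},\qquad\beta=\alpha/k.
\]
Say that a variable $T$ is Pareto$(a)$ if $\Pb(T>t)=t^{-a}$ for $t\ge1$. Under (C1), the quantities $\jp{\bu}^k$ and $1\vee(R/\jp{\bu})$ behave like independent variables $T\sim\text{Pareto}(\beta)$ and $\zeta\sim\text{Pareto}(K+\alpha)$. This motivates the following measure of the information in one observation:
\begin{equation}\label{3.2}
\Phi_n(\rho)=\E\big[(1\wedge\rho^2T^2\zeta^2)\,\pi_n(T)\big],\qquad0<\rho\le1.
\end{equation}
The function $\Phi_n$ is continuous and strictly increasing, with $\Phi_n(0+)=0$ and $\Phi_n(1)\ge c$. For $p\le cn$ we define $\rho_n$ by
\begin{equation}\label{3.3}
n\,\Phi_n(\rho_n)=p.
\end{equation}

Like Kendall's tau, our statistic is an average over pairs of observations. However, it uses only pairs with close indices, and it gives distant pairs large weight. Let $\chi(s)=1\wedge(2-s)_+$. Given $\bU$, a bandwidth $b$, a truncation level $r$ and $m$ fresh observations, put $\bu_i=\bU^\T\widehat\bx_i$, $\sigma_i=\|\bu_i\|^{k-1}$ and
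\[
a_i=\one\{\|\bu_i\|\ge4\}\;\chi\big(\sigma_i(\widehat R_i\vee\|\bu_i\|)/r\big)\;\sigma_i^2\,\big(m\wedge\|\bu_i\|^{Kk+\alpha}\big).
\]
Define the $p\times K$ matrix
\begin{equation}\label{3.4}
\widehat\bGamma=\frac{b^{-K-2}}{m(m-1)}\sum_{i\ne i'}a_i\cos(Y_i-Y_{i'})\,\one\{\sigma_i\|\bu_{i'}-\bu_i\|\le b\}\,(\widehat\bx_i-\bU\bu_i)(\bu_{i'}-\bu_i)^\T.
\end{equation}
Let $\bU^+$ be an orthonormal basis of a $K$-dimensional space containing the columns of
\begin{equation}\label{3.5}
\bU+\frac{c_1}{r^2\Phi_m(1/r)}\,\widehat\bGamma.
\end{equation}

\begin{theorem}\label{t1}
Assume {\rm(C1)--(C3)}. There are positive constants $b,c_0,c_1,\kappa_0$ and $C$ with the following property. Suppose that \eqref{2.2} holds with $\delta\le\kappa_0$ and that $d(\bU)\le\kappa\le\kappa_0$. Take $r=b^2/\kappa$ and $m\ge2$. Then, conditionally on $\bU$ and the standardization,
\[
\Pb\big(d(\bU^+)>(1-c_0)\kappa\big)\le C\,\frac{p+m\delta^2}{m\,\Phi_m(\kappa)}.
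\]
\end{theorem}

Put $\beta_0=(\beta\wedge2)/3$, and let $M$ be a large constant. Theorem \ref{t1} leads to the following scheme.
\begin{enumerate}
\item Standardize the covariates, using the first third of the sample.
\item Compute the starting value $\bU_0$ from the second third, and set $j=0$.
\item Put $\kappa_j=\kappa_0(1-c_0)^j$. If $\kappa_j\le M\rho_n$, go to step 5.
\item Take $m_j=\lceil n(\rho_n/\kappa_j)^{\beta_0/3}\rceil$ unused observations, and compute $\bU_{j+1}=\bU_j^+$ with $r=b^2/\kappa_j$. Increase $j$ by one and return to step 3.
\item Output $\widehat\bB=\widehat\bSigma^{-1/2}\bU_j$.
\end{enumerate}
Each gain in accuracy raises the truncation level, and the observations so admitted provide the next gain. Steps 3 and 4 take $O(n^2)$ arithmetic operations in total, apart from evaluating the deterministic function $\Phi_m$.

Several ingredients have precedents. \citet{HJPS2001} and \citet{Xia2002} refine an index space by smoothing in the current index. \citet{AP1993} difference pairs with close indices, and \citet{ZZ2006} use the transformation $e^{\ii Y}$. Centering the covariates given the index removes the bias due to the link, as in \citet{MZ2012}.

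\section{Minimax rates with diverging number of covariates}\label{s4}

\begin{theorem}\label{t2}
Fix $K\ge1$, $\alpha>0$, $k\ge1$ and $L$, and let $\rho_n$ solve \eqref{3.3}.

{\rm(1)} For each $\gamma>0$ there are constants $M$ and $C_\gamma$ such that, if $n\ge C_\gamma p$, the estimator of Section \ref{s3} satisfies
\[
\Pb\big(d(\widehat\bB,\bB)\le M\rho_n\big)\ge1-\gamma
\]
in every model \eqref{3.1} that obeys {\rm(C1)--(C3)}.

{\rm(2)} Fix $\bmu$, $\bSigma$ and a law of $R$ satisfying {\rm(C1)}, all known, and let $\epsilon\sim N(0,1)$. Let $f_0$ satisfy {\rm(C2)} with $L/2$ in place of $L$, and let $\varepsilon_0>0$. There are $c,\gamma_0>0$, depending also on $\varepsilon_0$, such that for $n\ge Cp$ every estimator $\widetilde\bB$ satisfies
\[
\Pb\big(d(\widetilde\bB,\bB)\ge c\rho_n\big)\ge\gamma_0
\]
for some $\bB$ and some $f$ obeying {\rm(C2)}. The link can be taken of the form $f(\bu)=(f_0+g)(\bD\bu)$, where $\bD$ is diagonal, $g$ is infinitely differentiable, $g(0)=0$, and
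\[
\|\bD-\bI\|\le\varepsilon_0,\qquad\|\nabla g(\bu)\|\le\varepsilon_0\jp{\bu}^{k-1},\qquad\|\nabla^2g(\bu)\|\le\varepsilon_0\jp{\bu}^{2k-2}.
\]
\end{theorem}

For large $L$ one may take $f_0(\bu)=(1+\|\bu\|^2)^{k/2}$. Hence $\rho_n$ is the minimax rate in probability. Knowing the location, the scatter and the laws of the radius and the noise does not change it. The next corollary solves \eqref{3.3}.

\begin{cy}\label{c1}
Let $p\le cn$. If $\beta>2$, then $\rho_n\asymp\sqrt{p/n}$. If $\beta=2$, then $\rho_n\asymp\sqrt{p/\{n\log(en/p)\}}$. If $\beta<2$, put $p^*=n^{K/(K+\beta)}$. Let $\lambda$ be the smallest of the three numbers
\[
2,\qquad K+\alpha,\qquad K+2\beta,
\]
and let $l+1$ be the number of them that equal $\lambda$. Then
\[
\rho_n\asymp
\begin{cases}
(p/n)^{1/\beta},&p\ge p^*,\\[4pt]
n^{-1/(K+\beta)}\Big\{\dfrac{p}{p^*\log^l(ep^*/p)}\Big\}^{1/\lambda},&p\le p^*.
\end{cases}
\]
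\end{cy}

If $K\ge2$, or if $\alpha>\max(1,k/2)$, then $\lambda=2$ and $l=0$, which gives \eqref{1.1}.

The phases have a simple interpretation. The sample is dense enough to determine the link in the region $\|\bu\|^k\le n^{1/(K+\beta)}$, and about $p^*$ observations lie near the edge of this region. If $p\ge p^*$, the shortage of extreme points limits the accuracy before the link does. If $p\le p^*$, the three candidates for $\lambda$ correspond to three sources of information. These are points near the edge, points of much larger radius whose index falls inside the region, and isolated close pairs outside it.

The last result quantifies the objection of \citet{ZCZ2018} to screening.

\begin{cy}\label{c2}
In the setting of Theorem \ref{t2}{\rm(2)}, let $\beta<2$ and $r\ge1$, and suppose that the link $f_0$ is known. If $\widetilde\bB$ uses $Y_i$ only when $R_i\le r$, then for some $\bB$,
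\[
\Pb\big(d(\widetilde\bB,\bB)\ge c\,r^{\alpha/2-k}\sqrt{p/n}\big)\ge\gamma_0.
\]
\end{cy}

So screening at any fixed radius brings the rate back to $\sqrt{p/n}$.

\section{Examples}\label{s5}

We evaluate Corollary \ref{c1} for the polynomially tailed distributions in the simulations of \citet{ZCZ2018}. These are $t(3)$, $t(2)$, Cauchy, and their distribution EC1, whose generating variable is $F(p,1)$. Table \ref{tab1} gives the theoretical rates for fixed $p$.

\begin{table}[ht]
\caption{Minimax rates for fixed $p$}\label{tab1}
\medskip
\centering
\begin{tabular}{lcccc}\hline
&$t(3)$&$t(2)$&Cauchy&EC1\\
&$\alpha=3$&$\alpha=2$&$\alpha=1$&$\alpha=1/2$\\\hline
$K=1,\ k=1$&$n^{-1/2}$&$(n\log n)^{-1/2}$&$n^{-3/4}(\log n)^{-1/2}$&$n^{-10/9}$\\
$K=1,\ k=2$&$n^{-3/5}$&$n^{-3/4}$&$(n\log n)^{-1}$&$n^{-4/3}(\log n)^{-2/3}$\\
$K=2,\ k=1$&$n^{-1/2}$&$(n\log n)^{-1/2}$&$n^{-2/3}$&$n^{-4/5}$\\
$K=2,\ k=2$&$n^{-4/7}$&$n^{-2/3}$&$n^{-4/5}$&$n^{-8/9}$\\\hline
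\end{tabular}
\end{table}

\subsection{Single index model}

The links $u$, $\log(1+e^u)$ and $\sin u$ satisfy (C2) with $k=1$. Model (A2) of \citet{ZCZ2018} has the link $0.5+(u+1.5)^2$, for which $k=2$. Under Cauchy covariates the three numbers in Corollary \ref{c1} then all equal 2, which explains the full logarithm in the second row.

\subsection{Other models}

The link $u_1+\sin u_2$ belongs to the third row. Model (B3) of the same paper has the link $(4+u_1)(2+u_2)$, up to scaling of the indices, and belongs to the fourth. Under $t(3)$ covariates and diverging $p$, the rate for this row is $\max\{\sqrt p\,n^{-4/7},(p/n)^{2/3}\}$, although the covariates have finite variance.

\section{Discussion}\label{s6}

We have determined the minimax rate for the central subspace under elliptical covariates with polynomial tails. Bounding the influence of extreme observations is useful for obtaining a starting value. When $\alpha<2k$, an optimal method must then bring those observations back.

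The results have limitations. The tuning of the estimator depends on $K$, $\alpha$, $k$ and $L$, and we have not studied adaptation, sharp constants or finite sample performance. Without the coverage condition, our starting value comes from a search that takes exponential time, although any other rough estimate could replace it. The rates refer to the class (C2). Links that flatten out in the tails are not covered, and a much smaller class, such as polynomials of known degree, is a different problem. The sparse case with $p>n$ is not treated here.

\section{Proofs}\label{s7}

\subsection{Two auxiliary lemmas}

By (C1) there is a constant $\Lambda\ge2$ such that
\begin{equation}\label{7.1}
\Pb(s<R\le\Lambda s)\ge cs^{-\alpha},\qquad s\ge1.
\end{equation}
Also, for fixed $a\ge0$ and all $s\ge1/4$,
\begin{equation}\label{7.2}
\E\big[(s/R)^ae^{-cs^2/R^2}\big]\le C\,\E\big[1\wedge(R/s)^{\alpha+1}\big]\le Cs^{-\alpha}.
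\end{equation}

\begin{lemma}\label{l3}
Let $\bx=R\bZ$, and let $\bW$ have $K'\le2K$ orthonormal columns. Put $\bv=\bW^\T\bx$ and $\bw=\bx-\bW\bv$.

{\rm(a)} Given $R$, the density of $\bv$ is at most $CR^{-K'}e^{-c\|\bv\|^2/R^2}$, and it is at least $cR^{-K'}$ on $\|\bv\|\le R/2$. The unconditional density $q$ satisfies $q(\bv)\ge c\jp{\bv}^{-K'-\alpha}$.

In the remaining parts let $K'=K$.

{\rm(b)} On $\|\bv\|\ge1/4$, the density $q$ is locally Lipschitz, $q(\bv)+\|\nabla q(\bv)\|\le C\|\bv\|^{-K-\alpha}$, and $\E(R\mid\bv)\le C\|\bv\|$.

{\rm(c)} Given $(\bv,R)$, the vector $\bw$ has mean zero and covariance $\tau^2(\bI-\bW\bW^\T)$, where $\tau^2\le2R^2$, and $\tau^2\ge R^2$ if $\|\bv\|\le R$. Moreover, $\E(|\ba^\T\bw|^3\mid\bv,R)\le CR^3$ for unit vectors $\ba$.

{\rm(d)} Let $G\ge0$ be a function on $[1,\infty)^2$ that changes by a bounded factor when an argument is multiplied by a number in $[1,2]$. Then
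\[
\E\,G\big(\jp{\bv}^k,\,1\vee(R/\jp{\bv})\big)\le C\,\E\,G(T,\zeta),
\]
where $C$ also depends on that bound.
\end{lemma}

\begin{proof}
The density of $\bW^\T\bZ$ is $c_{p,K'}(1-\|\bz\|^2/p)_+^{(p-K'-2)/2}$, with $c_{p,K'}\asymp1$. This gives the conditional bounds in (a). The bound on $q$ follows from \eqref{7.1} with $s=2\jp{\bv}$. For $K'=K$ the exponent is at least one, so this density is Lipschitz and its gradient is at most $Ce^{-c\|\bz\|^2}$. Part (b) then follows from \eqref{7.2} with $a=K$, $K+1$ and $K-1$.

Given $(\bv,R)$, the vector $\bw$ is uniform on a sphere in the orthogonal complement of $\bW$, with $\tau^2=(pR^2-\|\bv\|^2)/(p-K)$. This proves (c). Finally, for $s,z\ge1$,
\[
\Pb\big(s\le\jp{\bv}<2s,\ 1\vee(R/\jp{\bv})\ge z\big)\le Cs^{-\alpha}z^{-K-\alpha}.
\]
For $z=1$ this follows from (b). For $z>1$ the event forces $R\ge sz$, and $\Pb(\|\bv\|<2s\mid R)\le C(s/R)^K$. Summing over dyadic $s$ and $z$ proves (d).
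\end{proof}

\begin{lemma}\label{l4}
Let $a,\rho\in(0,1]$ and $1\le m\le n$.

{\rm(a)} $\Phi_n(a\rho)\le3a^{\beta_0}\Phi_n(\rho)$.

{\rm(b)} $\Phi_m(\rho)\ge(m/n)\Phi_n(\rho)$, and $\Phi_n(\rho)\ge c\,\E(1\wedge\rho^2\zeta^2)\ge c(\rho^2\vee\rho^{K+\alpha})$.

{\rm(c)} $\E[T^2\zeta^2\pi_n(T)\one\{T\zeta\le r\}]\ge cr^2\Phi_n(1/r)$ for $r\ge C$.
\end{lemma}

\begin{proof}
Put $s=a^{-1/3}$. Given $T>s$, the variable $T/s$ has the law of $T$. Since $as\le1$ and $\pi_n$ is nonincreasing, the event $T>s$ contributes at most $s^{-\beta}\Phi_n(\rho)$ to $\Phi_n(a\rho)$. The same holds for $\zeta>s$, because $K+\alpha>\beta$. If $T\vee\zeta\le s$, then $a^2\rho^2T^2\zeta^2\le a^{2/3}\rho^2\le a^{2/3}(1\wedge\rho^2T^2\zeta^2)$. This proves (a). Part (b) follows from $\pi_m\ge(m/n)\pi_n$, $T\ge1$ and $\E\pi_1(T)\ge c$.

For (c), choose $a$ with $3a^{\beta_0}=1/2$, and put $\rho=1/(ar)$. Then
\[
2\Phi_n(1/r)\le\Phi_n(\rho)\le\rho^2\,\E[T^2\zeta^2\pi_n(T)\one\{T\zeta\le r\}]+\Phi_n(1/r).\qedhere
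\]
\end{proof}

\subsection{Proofs of Lemmas \ref{l1} and \ref{l2}}

\begin{proof}[Proof of Lemma \ref{l1}]
We have $\bSigma^{1/2}\widehat\bSigma^{-1}\bSigma^{1/2}=\bO^\T\bN^2\bO$, so \eqref{2.1} gives the bound on $\bN$. Condition on $\widehat\bSigma$, with $\|\bN-\bI\|\le1/2$. The vector $-\bnu$ is the coordinatewise median of independent copies of $\bN\bx$. Each coordinate of $\bN\bx$ is symmetric, and has density at least $c$ on $[-1,1]$ by Lemma \ref{l3}(a). Hoeffding's inequality gives $\Pb(|\nu_j|>s)\le2e^{-cns^2}$ for $s\le1$. Hence $\E(1\wedge\|\bnu\|^2)\le\sum_j\E(1\wedge\nu_j^2)\le Cp/n$, and Markov's inequality finishes the proof.
\end{proof}

From now on put $F=\varphi e^{\ii f}$, so that $\E(e^{\ii Y}\mid\bx)=F(\bV^\T\bx)$.

\begin{proof}[Proof of Lemma \ref{l2}]
Let $\varepsilon_1>0$, and choose a constant $s$ with $\Pb(R\vee\|\bV^\T\bx\|>s)\le\varepsilon_1$. The possible functions $F$ are uniformly Lipschitz on the ball of radius $s+1$. Take a finite set of functions $F'$ with $|F'|\le1$ that approximates each of them within $\varepsilon_1$ on that ball. Take also an $\varepsilon_2$-net of the matrices $\bU$ in Frobenius norm, of size at most $(C/\varepsilon_2)^{pK}$. Let $\bU_0$ come from the pair $(F',\bU)$ that minimizes $\sum_i|e^{\ii Y_i}-F'(\bU^\T\widehat\bx_i)|^2$.

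The excess risk of a pair is $\mathcal E=\E|F'(\bU^\T\widehat\bx)-F(\bV^\T\bx)|^2$. The net point nearest to $\bV$ satisfies
\[
\E(\|\bU^\T\widehat\bx-\bV^\T\bx\|^2\mid R)\le C(\varepsilon_2+\delta)^2(1+R^2).
\]
So some pair has $\mathcal E\le C\varepsilon_1$, once $\varepsilon_2$ and $\delta$ are small. The losses are bounded by 4. By Hoeffding's inequality and a union bound, the minimizer also has $\mathcal E\le C\varepsilon_1$ with probability $1-\gamma$ when $n/p$ is large.

It remains to show that $\mathcal E\ge c\,d(\bU)^2$ for every pair. Let $\mathcal V$ be the span of the columns of $\bV$ and $\bN\bU$. If $d(\bU)>0$, let $\ba\in\mathcal V$ be the leading left singular vector of $(\bI-\bP_{\bN\bU})\bV$. It is orthogonal to $\bN\bU$, and $\|\bV^\T\ba\|\ge d(\bU)/\sqrt K$. The projection of $\bx$ onto $\mathcal V$ has density at least $c$ on the ball of radius $4L+1$. The variable $F'(\bU^\T\widehat\bx)$ is a function of this projection and is invariant under shifts along $\ba$. For $0<t\le1$, the triangle inequality, Taylor's formula, (C2) and (C3) therefore give
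\[
\mathcal E\ge c\int_{\|\by\|\le2L}|F(\by+t\bV^\T\ba)-F(\by)|^2\,d\by\ge ct^2\|\bV^\T\ba\|^2-Ct^4\|\bV^\T\ba\|^4.
\]
Take $t$ to be a small constant, and then $\varepsilon_1$ to be a small multiple of $\kappa_0^2$.

For winsorized SIR, note that $|\widehat R-R|\le\delta(R+1)$. Hence, for every unit vector $\ba$,
\[
\E\big|\ba^\T\{\widehat\bx/(1\vee\widehat R)-\bx/(1\vee R)\}\big|\le C\delta.
\]
Also $\|\widehat\bx/(1\vee\widehat R)\|^2\le p$. The sample matrix thus has mean squared Frobenius error at most $C(\delta^2+p/n)$. The claim follows from Markov's inequality, the perturbation bound for singular subspaces and $\|\bN\bU-\bU\|\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

In this proof $c$, $C$ and $O(\cdot)$ do not depend on $b$, whereas $C_b$ may. We choose $c_1$ and $c_0$ first, then $b\in(0,1)$, and finally $\kappa_0\le b$ so small that $r$ is large. Put $\Psi=r^2\Phi_m(1/r)$.

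\medskip\noindent\emph{Step 1: coordinates.}
Write $\bN\bU=\bW\bD$, where $\bD=(\bU^\T\bN^2\bU)^{1/2}$. Then $\bW$ has orthonormal columns, and $\|\bD-\bI\|+\|\bW-\bU\|\le C\delta$. Decompose
\[
\bV=\bW\bA+\bE,\qquad\bW^\T\bE=0,\qquad\|\bE\|_F=d(\bU)\le\kappa.
\]
Rotating the index and the link together preserves (C2), so we may assume that $\bA$ is symmetric and positive semidefinite. Since $\bA^2=\bI-\bE^\T\bE$, we have $\|\bA-\bI\|_F\le\kappa^2$. With $\bv$ and $\bw$ as in Lemma \ref{l3}, and $\by=\bA\bv$,
\[
\bu=\bU^\T\widehat\bx=\bD\bv+\bU^\T\bnu,\qquad\bV^\T\bx=\by+\bE^\T\bw.
\]
The vectors $\bu$, $\bv$ and $\by$ determine one another. Their norms are within a factor 2 of each other when $\|\bu\|\ge3$.

Let primes refer to a second observation. Put
\[
\sigma=\|\bu\|^{k-1},\qquad\vartheta=\|\bu\|^{-Kk-\alpha},\qquad\pi=\one\{\|\bu\|\ge4\}(1\wedge m\vartheta),\qquad\bt=\sigma(\bu'-\bu)/b,
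\]
and $S=\sigma(R\vee\|\bu\|)$, $\widehat S=\sigma(\widehat R\vee\|\bu\|)$. Then $\widehat\bGamma$ is the U-statistic with kernel
\[
\bxi=\chi(\widehat S/r)\,\frac{\pi\sigma}{b^{K+1}\vartheta}\,\cos(Y-Y')\,(\bI-\bU\bU^\T)\widehat\bx\;\bt^\T\one\{\|\bt\|\le1\}.
\]
Only $\|\bu\|\ge4$ matters below. There $|\widehat S-S|\le2\delta S$. So both $\chi(\widehat S/r)$ and $\chi(S/r)$ vanish unless $S\le4r$, and they differ by at most $C\delta$. Since $1\wedge m\vartheta=\pi_m(\|\bu\|^k)$, Lemma \ref{l3}(d) gives
\begin{equation}\label{7.3}
\E[\pi S^2\one\{S\le4r\}]\le C\Psi.
\end{equation}
For every $\bz\in\R^K$ we also have
\begin{equation}\label{7.4}
|F(\by+\bz)-F(\by)|\le C\sigma\|\bz\|,\qquad|F(\by+\bz)-F(\by)-\bz^\T\nabla F(\by)|\le C\sigma^2\|\bz\|^2.
\end{equation}
For $\|\bz\|\le1$ this follows from (C2), and otherwise from $|F|\le1$ and $\sigma\ge1$. The same bounds hold at $\by'$ when $\|\bt\|\le1$.

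\medskip\noindent\emph{Step 2: averaging over the neighbor.}
Define
\[
\bg(\bu)=\frac{\sigma}{b^{K+1}\vartheta}\,\E\big[F(\bV^\T\bx')\,\bt\,\one\{\|\bt\|\le1\}\mid\bu\big].
\]
By Lemma \ref{l3}(a,b), the conditional density of $\bt$ on the unit ball is $b^K\vartheta\,q_1(\bu)\{1+O(b)\}$, where $q_1(\bu)\asymp1$ does not depend on $\bt$. In particular, $\|\bg(\bu)\|\le C\sigma/b$.

Suppose that $\sigma\|\bu\|\le4r$ and $\|\bt\|\le1$. By \eqref{7.4} and Lemma \ref{l3}(b,c),
\[
\big|\E\{F(\bV^\T\bx')\mid\bu'\}-F(\by')\big|\le C\sigma\kappa\,\E(R'\mid\bu')\le C\kappa r=Cb^2.
\]
Next, $\by'-\by=(b/\sigma)\bA\bD^{-1}\bt$ and $\|\bA\bD^{-1}-\bI\|\le Cb$. So (C2) gives
\begin{align*}
\Real\{\overline{\nabla F(\by)}\,F(\by')\}&=|\varphi|^2\,\nabla f(\by)\sin\{f(\by')-f(\by)\}\\
&=|\varphi|^2(b/\sigma)\nabla f(\by)\nabla f(\by)^\T\bt+O(b^2\sigma).
\end{align*}
The integral of $\bt\bt^\T$ over the unit ball is a multiple of $\bI_K$. Therefore, for a scalar $q_2(\bu)\asymp1$,
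\begin{equation}\label{7.5}
\Real\{\overline{\nabla F(\by)}\,\bg(\bu)^\T\}=q_2(\bu)\nabla f(\by)\nabla f(\by)^\T+O(b\sigma^2).
\end{equation}

\medskip\noindent\emph{Step 3: the mean.}
We have
\[
\E\bxi=\E\big[\chi(\widehat S/r)\,\pi\,(\bI-\bU\bU^\T)\widehat\bx\;\Real\{\overline{F(\bV^\T\bx)}\,\bg(\bu)\}^\T\big].
\]
Let $\bGamma$ be the same expression with $S$ in place of $\widehat S$ and $\bw$ in place of $(\bI-\bU\bU^\T)\widehat\bx$. The matrix $(\bI-\bU\bU^\T)\bN-(\bI-\bW\bW^\T)$ has norm at most $C\delta$. Hence, for any unit vector $\ba$,
\[
\E\big[|\ba^\T\{(\bI-\bU\bU^\T)\widehat\bx-\bw\}|\mid\bv,R\big]\le C\delta(R\vee\|\bu\|),\qquad\E[|\ba^\T\bw|\mid\bv,R]\le CR.
\]
Since the matrices have $K$ columns, the Cauchy--Schwarz inequality and \eqref{7.3} yield
\begin{equation}\label{7.6}
\|\E\bxi-\bGamma\|_F\le C_b\,\delta\,\E[\pi S\one\{S\le4r\}]\le C_b\,\delta\sqrt\Psi.
\end{equation}

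In $\bGamma$, condition on $(\bv,R)$ and expand $F(\by+\bE^\T\bw)$ by \eqref{7.4}. The constant term vanishes, because $\bw$ has conditional mean zero. By Lemma \ref{l3}(c) and H\"older's inequality, the remainder contributes at most
\[
C\,\E[\chi(S/r)\,\pi\,(\sigma/b)\,\sigma^2\kappa^2R^3]\le C(\kappa^2r/b)\Psi=Cb\kappa\Psi.
\]
The linear term is $\bE\,\E[\chi(S/r)\pi\tau^2\Real\{\overline{\nabla F(\by)}\bg(\bu)^\T\}]$. By \eqref{7.5} and \eqref{7.3},
\begin{equation}\label{7.7}
\|\bGamma-\bE\bJ\|_F\le Cb\kappa\Psi,\qquad\bJ=\E\big[\chi(S/r)\,\pi\,\tau^2q_2(\bu)\nabla f(\by)\nabla f(\by)^\T\big].
\end{equation}

The symmetric matrix $\bJ$ satisfies
\begin{equation}\label{7.8}
c\Psi\bI_K\preceq\bJ\preceq C\Psi\bI_K.
\end{equation}
The upper bound follows from \eqref{7.3}. For the lower bound, consider for integers $i,j\ge0$ the disjoint events
\[
s\le\|\by\|<2s,\qquad8s\Lambda^j<R\le8s\Lambda^{j+1},\qquad\text{where }s=8L\cdot2^i.
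\]
On such an event $\|\bu\|\ge4$ and $\|\bv\|\le R/2$. Also $\chi(S/r)=1$, provided $2^{ik}\Lambda^j\le cr$. By \eqref{7.1}, Lemma \ref{l3}(a,c) and (C2), the event then contributes to $\bJ$ at least
\[
c\,s^{-\alpha}\Lambda^{-j(K+\alpha)}\,(s^k\Lambda^j)^2\,\pi_m(s^k)\,\bI_K.
\]
The sum of these scalars is at least $c\,\E[T^2\zeta^2\pi_m(T)\one\{T\zeta\le cr\}]$. This is at least $c\Psi$ by Lemma \ref{l4}(c).

\medskip\noindent\emph{Step 4: the variance.}
The kernel obeys
\[
\|\bxi\|_F\le C_b\sqrt p\,S\one\{S\le4r\}\,(\pi/\vartheta)\,\one\{\|\bt\|\le1\}.
\]
Given the first observation, the event $\{\|\bu\|\ge4,\|\bt\|\le1\}$ has probability at most $C\vartheta$. Given the second, it has probability at most $C\vartheta'$, and $\vartheta'\asymp\vartheta$ on the event. By the conditional Cauchy--Schwarz inequality, the conditional mean of $\bxi$ given either observation has second moment at most
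\[
C\,\E[\vartheta\|\bxi\|_F^2]\le C_b\,p\,\E[\pi^2S^2\one\{S\le4r\}]\le C_b\,p\Psi.
\]
Since $\pi/\vartheta\le m$, we also have $\E\|\bxi\|_F^2\le C_b\,mp\Psi$. Hoeffding's variance formula for U-statistics now gives
\begin{equation}\label{7.9}
\E\|\widehat\bGamma-\E\bxi\|_F^2\le C_b\,p\Psi/m.
\end{equation}

\medskip\noindent\emph{Step 5: contraction.}
By \eqref{7.8}, we can choose $c_1$ and $c_0$ so that the eigenvalues of $c_1\bJ/\Psi$ lie in $[4c_0,1]$. Put $\bDelta=c_1\widehat\bGamma/\Psi$. For small $b$, \eqref{7.6}, \eqref{7.7} and \eqref{7.9} show that
\[
\bDelta=c_1\bE\bJ/\Psi+\bDelta_1+\bDelta_2,\qquad\|\bDelta_1\|_F\le c_0\kappa,\qquad\E\|\bDelta_2\|_F^2\le C_b(\delta^2+p/m)/\Psi.
\]
Suppose that $\|\bDelta_2\|_F\le c_0\kappa$. Then $\|\bE-\bDelta\|_F\le(1-2c_0)\kappa$ and $\|\bDelta\|_F\le2\kappa$. The columns of $\bN(\bU+\bDelta)\bD^{-1}=\bW+\bN\bDelta\bD^{-1}$ lie in the column space of $\bN\bU^+$. Hence
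\[
d(\bU^+)\le\|\bV-\bW-\bN\bDelta\bD^{-1}\|_F\le\kappa^2+(1-2c_0)\kappa+C\delta\kappa\le(1-c_0)\kappa
\]
for small $\kappa_0$. Finally, $\kappa^2\Psi=b^4\Phi_m(\kappa/b^2)\ge b^4\Phi_m(\kappa)$. Markov's inequality for $\bDelta_2$ completes the proof.\qed

\subsection{Proof of Theorem \ref{t2}(1)}

Apply Lemmas \ref{l1} and \ref{l2} with $\gamma/3$. For a step with $\kappa_j>M\rho_n$, put $x_j=(\rho_n/\kappa_j)^{\beta_0/3}$. These numbers form a geometric sequence with sum at most $CM^{-\beta_0/3}$. Lemma \ref{l4}(a) gives $p/n=\Phi_n(\rho_n)\le3\rho_n^{\beta_0}$, so $nx_j\ge n^{2/3}\ge2$. Thus $\sum_jm_j\le2n\sum_jx_j\le n/3$ for large $M$, and the scheme does not run out of data.

By Lemma \ref{l4}(a,b),
\[
m_j\Phi_{m_j}(\kappa_j)\ge x_j^2\,n\Phi_n(\kappa_j)\ge x_j^2\cdot\frac{p}{3x_j^3}=\frac{p}{3x_j}.
\]
Also $m_j\delta^2\le C_\gamma^2p$. By Theorem \ref{t1}, if $d(\bU_j)\le\kappa_j$, then $d(\bU_{j+1})\le\kappa_{j+1}$ except with conditional probability $C(1+C_\gamma^2)x_j$. For large $M$ these probabilities sum to at most $\gamma/3$. If no step fails, the output has loss at most $M\rho_n$.\qed

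\subsection{Proof of Theorem \ref{t2}(2)}

We use integration by parts, as in the van Trees inequality \citep{GL1995}. Two modifications are needed. The link is perturbed at all scales, so that an observation is discounted according to the distance to its nearest neighbor. The most informative observations are then neutralized by moving only in directions orthogonal to them.

\medskip\noindent\emph{Step 1: the prior.}
After whitening, we may take $\bmu=0$ and $\bSigma=\bI$. Write $\bX_i=(\bv_i,\bw_i)\in\R^K\times\R^{p-K}$. Put $\varrho=a_0\rho_n$, where $a_0$ is a small constant. Let $\psi(s)$ be the density $\cos^2(\pi s/2)$ on $[-1,1]$. It vanishes at the endpoints and has finite Fisher information.

Let $\bh\in\R^{p-K}$ have independent coordinates, each equal to $\varrho/\sqrt{p-K}$ times a variable with density $\psi$. Then $\|\bh\|\le\varrho$. Define $\bB_{\bh}$ by
\[
\bu_i=\bB_{\bh}^\T\bX_i=\bv_i+(\bw_i^\T\bh)\bee_1.
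\]
It is a matrix with orthonormal columns multiplied by $\bD=\operatorname{diag}(\sqrt{1+\|\bh\|^2},1,\dots,1)$. Write $\E_{\bh}$ for expectation over $\bh$ alone. Since $\|\bw_i\|\le\sqrt pR_i$, Hoeffding's inequality gives, for each fixed $q>0$,
\begin{equation}\label{7.10}
\E_{\bh}|\bw_i^\T\bh|^q\le C_q(\varrho R_i)^q.
\end{equation}

Fix $\eta=(\beta\wedge1)/5$. Let $\phi$ be smooth, equal to 1 on $[-1/2,1/2]^K$ and supported in $[-1,1]^K$. Let $\mathcal I$ be the set of pairs $(s,\bz)$ such that $s$ is an integer power of 2, $\bz\in s\mathbb Z^K$, $\|\bz\|\ge2\sqrt Ks$ and $s\|\bz\|^{k-1}\ge1$. Put
\[
g(\bu)=\varepsilon_1\sum_{(s,\bz)\in\mathcal I}\theta_{s,\bz}\,(s\|\bz\|^{k-1})^{1-\eta}\,\phi\Big(\frac{\bu-\bz}{s}\Big),\qquad Y_i=(f_0+g)(\bu_i)+\epsilon_i,
\]
where the $\theta_{s,\bz}$ are independent with density $\psi$.

On the support of a term we have $\jp{\bu}\asymp\|\bz\|$. At a given $\bu$, only scales $c\jp{\bu}^{1-k}\le s\le C\jp{\bu}$ occur, each with at most $3^K$ terms. So the sum is locally finite, and $g(0)=0$. Its derivatives of order $j=1,2$ are bounded by
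\[
C\varepsilon_1\jp{\bu}^{j(k-1)}\sum_s(s\jp{\bu}^{k-1})^{1-\eta-j}\le C\varepsilon_1\jp{\bu}^{j(k-1)}.
\]
The map $\bD$ changes each annulus in (C2) by a fraction $O(a_0^2)$ of its volume. Hence, for small $\varepsilon_1$ and $a_0$, all the links $(f_0+g)(\bD\,\cdot)$ satisfy (C2) and have the form stated in the theorem. We fix $\varepsilon_1$ and let constants depend on it. They do not depend on $a_0$.

\medskip\noindent\emph{Step 2: an information inequality.}
Define
\[
D_i(\bh)=\|\bu_i\|^{k-1}\Big(\|\bu_i\|\wedge\min_{j\ne i}\|\bu_i-\bu_j\|\Big),
\]
\[
\omega_i=\E_{\bh}\big[\jp{\bu_i}^{2k-2}\{1\vee D_i(\bh)\}^{-2+2\eta}\big],\qquad A_i=1\wedge\varrho^2R_i^2\omega_i.
\]
The $A_i$ depend only on the covariates. We claim that every bounded estimator $\widetilde\bh$ satisfies
\begin{equation}\label{7.11}
\E\big(\|\widetilde\bh-\bh\|^2\mid\bX_1,\dots,\bX_n\big)\ge c\varrho^2\qquad\text{whenever }\sum_iA_i\le(p-K)/2.
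\end{equation}

Condition on the covariates. Then only finitely many coefficients $\theta_{s,\bz}$ affect the data. Given $\bh$, call $i$ isolated if $D_i(\bh)\ge C_0$, a large constant. For an isolated $i$, let $s$ be the largest power of 2 not exceeding $D_i(\bh)\|\bu_i\|^{1-k}/(4\sqrt K)$, and let $\bz\in s\mathbb Z^K$ be nearest to $\bu_i$. Then $\|\bz-\bu_i\|\le\|\bu_i\|/8$, and $(s,\bz)\in\mathcal I$ if $C_0$ is large. The corresponding bump has value 1 and gradient zero at $\bu_i$, and its support contains no other $\bu_j$. Denote its coefficient by $\theta_{(i)}$. Its amplitude $\lambda_i=\varepsilon_1(s\|\bz\|^{k-1})^{1-\eta}$ is at least $cD_i(\bh)^{1-\eta}$.

For a unit vector $\ba\in\R^{p-K}$, put
\[
G_i=\partial_1(f_0+g)(\bu_i)\,\bw_i^\T\ba,\qquad\mathcal D=\ba^\T\nabla_{\bh}-\sum_{i\text{ isolated}}\frac{G_i}{\lambda_i}\,\frac{\partial}{\partial\theta_{(i)}}.
\]
For fixed $\bh$, no $G_i$ depends on any of the selected coefficients $\theta_{(j)}$. Applied to the mean of $Y_i$, the operator $\mathcal D$ gives 0 if $i$ is isolated and $G_i$ otherwise. Let $Q$ be the joint density of $(\bh,\theta,Y_1,\dots,Y_n)$, and let $Q_0$ be the density of $\bh$. Then
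\[
\mathcal S_{\ba}:=\frac{\mathcal DQ}{Q}=\ba^\T\nabla\log Q_0(\bh)-\sum_{i\text{ isolated}}\frac{G_i}{\lambda_i}\,\frac{\psi'}{\psi}(\theta_{(i)})+\sum_{i\text{ not isolated}}G_i\epsilon_i.
\]
Given $\bh$, the terms within each sum are centered and uncorrelated. Since $|G_i|\le C\jp{\bu_i}^{k-1}|\bw_i^\T\ba|$, we obtain
\begin{equation}\label{7.12}
\E\mathcal S_{\ba}^2\le C\Big\{p/\varrho^2+\sum_i\omega_i(\bw_i^\T\ba)^2\Big\}.
\end{equation}
Moreover, $\E[\ba^\T(\widetilde\bh-\bh)\,\mathcal S_{\ba}]=1$. Indeed, the term $\ba^\T\nabla_{\bh}Q$ contributes 1 by integration by parts in $\bh$. Each other term of $\mathcal DQ$ integrates to zero over $\theta_{(i)}$ when the remaining variables are fixed. The selection of the bumps is never differentiated.

Suppose that $\sum_iA_i\le(p-K)/2$. The subspace orthogonal to all $\bw_i$ with $A_i=1$ then has dimension at least $(p-K)/2\ge p/4$. Let $\ba$ run over an orthonormal basis of it. By \eqref{7.12} and $\|\bw_i\|^2\le pR_i^2$,
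\[
\sum_{\ba}\E\mathcal S_{\ba}^2\le C\,\frac p{\varrho^2}\Big(p+\sum_iA_i\Big)\le C\,\frac{p^2}{\varrho^2}.
\]
The Cauchy--Schwarz inequality gives $(p/4)^2\le\E\|\widetilde\bh-\bh\|^2\sum_{\ba}\E\mathcal S_{\ba}^2$, which proves \eqref{7.11}.

\medskip\noindent\emph{Step 3: the expected information.}
We show that
\begin{equation}\label{7.13}
\E A_i\le C\Phi_n(\varrho).
\end{equation}
Put $t_n=n^{1/(K+\beta)}$, so that $\pi_n(t)=1\wedge(t_n/t)^{K+\beta}$. We may assume that $t_n\ge2$. For fixed $\bh$, with $t=\jp{\bu_i}^k$, we have
\begin{equation}\label{7.14}
\Pb\big(D_i(\bh)\le s\mid\bX_i\big)\le C\{1\wedge\pi_n(t)s^K\}+\one\{s>t/2\},\qquad s\ge1.
\end{equation}
To see this, let $s\le t/2$. The event requires another index within distance $s\|\bu_i\|^{1-k}\le\|\bu_i\|/2$ of $\bu_i$. By Lemma \ref{l3}(b) and a union bound, this has probability at most $Cns^Kt^{-K-\beta}$.

\smallskip\noindent\emph{Case 1: $\varrho t_n\ge1$.}
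By \eqref{7.10}, $R_i^2\omega_i\le C(\jp{\bv_i}+R_i)^{2k}$. The variable $(\jp{\bv_i}+R_i)^k$ exceeds $s$ with probability at most $Cs^{-\beta}$. Hence
\[
\E A_i\le C\,\E(1\wedge\varrho^2T^2)\le C\{\Phi_n(\varrho)+\Pb(T>t_n)\}.
\]
Restricting \eqref{3.2} to $t_n<T\le2t_n$ shows that $\Pb(T>t_n)\le C\Phi_n(\varrho)$.

\smallskip\noindent\emph{Case 2: $\varrho t_n<1$ and $K\ge2$.}
We have $1\wedge\pi_n(t)s^K\le\{(1\wedge t_n/t)\,s\}^{2-3\eta}$. Integrating \eqref{7.14} gives
\[
\E\big[\{1\vee D_i(\bh)\}^{-2+2\eta}\mid\bX_i\big]\le C(1\wedge t_n/t)^{2-3\eta}+Ct^{-2+2\eta}\le C(1\wedge t_n/t)^{2-3\eta}.
\]
Now use $A_i\le\varrho^2R_i^2\omega_i$, Fubini's theorem and Lemma \ref{l3}(d). Since $\E\zeta^2<\infty$ and $3\eta<\beta$,
\[
\E A_i\le C\varrho^2\,\E[T^2(1\wedge t_n/T)^{2-3\eta}]\le C\varrho^2\,\E[T^2\one\{T\le t_n\}]\le C\Phi_n(\varrho).
\]

\smallskip\noindent\emph{Case 3: $\varrho t_n<1$ and $K=1$.}
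Here the truncation in $A_i$ is essential, so we must control how the indices move with $\bh$. The $\bv_j$ are now scalars $v_j$. Put
\[
v=v_i,\qquad t=\jp{v}^k,\qquad z=1\vee(R_i/\jp{v}),\qquad y=\varrho tz,\qquad\Upsilon(y)=y^2\wedge y^{1+2\eta},
\]
and $q=\max(4/\eta,\alpha+1)$. Partition the range of $\bh$ into three sets. On $\mathcal B_0$ we have $|\bw_i^\T\bh|>|v|/8$. On $\mathcal B_1$ this fails, but $|(\bw_i-\bw_j)^\T\bh|>|v-v_j|/2$ for some $j\ne i$. The set $\mathcal B_2$ is the rest. Then $A_i\le A^{(0)}+A^{(1)}+A^{(2)}$, where $A^{(l)}$ is defined like $A_i$ with $\E_{\bh}$ restricted to $\mathcal B_l$.

On $\mathcal B_0$ we have $|u_i|\le9|\bw_i^\T\bh|$. With $x=\varrho R_i$, \eqref{7.10} and the Cauchy--Schwarz and Markov inequalities give
\[
A^{(0)}\le1\wedge\big[Cx^2(1+x)^{2k-2}\{1\wedge(x/|v|)^q\}\big].
\]
Integrate over $v$, whose density given $R_i$ is at most $C/R_i$. The result is at most $C\varrho x^2$ if $x\le1$, and at most $C\varrho x^{2k/q}$ if $x>1$. Since $2k/q<\alpha$, (C1) and Lemma \ref{l4}(b) yield
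\begin{equation}\label{7.15}
\E A^{(0)}\le C(\varrho^2+\varrho^{1+\alpha})\le C\Phi_n(\varrho).
\end{equation}

On $\mathcal B_1$ we have $|u_i|\asymp|v|$, so
\[
A^{(1)}\le C(1\wedge y^2)\{1\wedge\jp{y}^2\Pb_{\bh}(\mathcal B_1)\}.
\]
If $|v|\le1$, then $\pi_n(t)=1$, and this is at most $C\pi_n(t)\Upsilon(y)$. Let $|v|>1$ and $\varrho'=\varrho\jp{y}^{2/q}$. If $|v_j|\le|v|/2$, then $j$ can cause $\mathcal B_1$ only if $|\bw_j^\T\bh|>|v|/8$. By \eqref{7.10} and a union bound, $1\wedge\jp{y}^2\Pb_{\bh}(\mathcal B_1)\le C\sum_{j\ne i}W_j$, where
\[
W_j=\begin{cases}1\wedge(\varrho'R_j/|v|)^q,&|v_j|\le|v|/2,\\1\wedge\{\varrho'(R_i+R_j)/|v-v_j|\}^q,&|v_j|>|v|/2.\end{cases}
\]
Suppose that $\varrho'\le1$, and condition on $\bX_i$ and $R_j$. The first case has probability at most $C(1\wedge|v|/R_j)$, so it contributes at most $C\varrho'\{1\wedge(R_j/|v|)^q\}$ to the mean of $W_j$. In the second case the density of $v_j$ is at most $CR_j^{-1}e^{-cv^2/R_j^2}$, so the contribution is at most $C\varrho'(1+R_i/R_j)e^{-cv^2/R_j^2}$. By \eqref{7.2},
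\[
\E(W_j\mid\bX_i)\le C\varrho'z|v|^{-\alpha}\le C\jp{y}^{1+2\eta}\,t^{-1-\beta}.
\]
Summing over $j$, we find in all cases that
\begin{equation}\label{7.16}
\E(A^{(1)}\mid\bX_i)\le C\pi_n(t)\Upsilon(y)+\one\{\varrho'>1\}.
\end{equation}
The event $\varrho'>1$ implies $tz>\varrho^{-q/2}$. Since $\E(tz)^\eta\le C$, its probability is at most $C\varrho^2\le C\Phi_n(\varrho)$.

On $\mathcal B_2$ we have $|u_i|\asymp|v|$ and $D_i(\bh)\ge cD_i(0)$. So $A^{(2)}\le C[1\wedge y^2\{1\vee D_i(0)\}^{-2+2\eta}]$. Integrating \eqref{7.14} with $K=1$, and using $1/(1-\eta)\le1+2\eta$, we get
\begin{equation}\label{7.17}
\E(A^{(2)}\mid\bX_i)\le C\pi_n(t)\Upsilon(y)+Ct^{2\eta}(1\wedge\varrho^2z^2).
\end{equation}
The last term has mean at most $C\Phi_n(\varrho)$, by Lemmas \ref{l3}(d) and \ref{l4}(b).

By \eqref{7.15}--\eqref{7.17} and Lemma \ref{l3}(d), it remains to bound $\E[\pi_n(T)\Upsilon(\varrho T\zeta)]$. The part with $\varrho T\zeta\le1$ is at most $\Phi_n(\varrho)$. If $\varrho T\le1$, then $1+2\eta<1+\alpha$ gives
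\[
\E[(\varrho T\zeta)^{1+2\eta}\one\{\varrho T\zeta>1\}\mid T]\le C\,\Pb(\varrho T\zeta>1\mid T).
\]
If $\varrho T>1$, then $\pi_n(T)=nT^{-1-\beta}$, and $1+2\eta<1+2\beta$ gives
\[
\E[\pi_n(T)(\varrho T\zeta)^{1+2\eta}\one\{\varrho T>1\}]\le C\,\E[\pi_n(T)\one\{\varrho T>1\}].
\]
Both parts contribute at most $C\Phi_n(\varrho)$. This proves \eqref{7.13}.

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{7.13} and Lemma \ref{l4}(a), $\sum_i\E A_i\le Ca_0^{\beta_0}p\le(p-K)/4$ for small $a_0$. The condition in \eqref{7.11} thus holds with probability at least $1/2$.

Given $\widetilde\bB$, let $\widetilde\bh$ minimize $d(\widetilde\bB,\bB_{\bh'})$ over $\bh'$ in the support of the prior. The loss $d$ is a metric on subspaces, and $d(\bB_{\bh},\bB_{\bh'})\ge\|\bh-\bh'\|/2$. So $\|\widetilde\bh-\bh\|\le4d(\widetilde\bB,\bB_{\bh})$. We have $\E\|\widetilde\bh-\bh\|^2\ge c\varrho^2$ and $\|\widetilde\bh-\bh\|\le2\varrho$. Therefore $d(\widetilde\bB,\bB_{\bh})\ge c\varrho$ with probability at least some constant $\gamma_0>0$ under the prior, and hence for some value of $(\bh,\theta)$.\qed

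\subsection{Proofs of Corollaries \ref{c1} and \ref{c2}}

\begin{proof}[Proof of Corollary \ref{c1}]
By Lemma \ref{l4}(a), any $\rho\le1$ with $n\Phi_n(\rho)\asymp p$ is of the same order as $\rho_n$. So it suffices to find the order of $\Phi_n$.

If $\beta\ge2$, then $\E\zeta^2<\infty$ and $\Phi_n(\rho)\asymp\E[(1\wedge\rho^2T^2)\pi_n(T)]$. This is of order $\rho^2$ for $\beta>2$, and of order $\rho^2\log\{e(t_n\wedge\rho^{-1})\}$ for $\beta=2$. The first two claims follow.

Let $\beta<2$, and note that $p^*=nt_n^{-\beta}$. If $\rho t_n\ge1$, then $\Phi_n(\rho)\asymp\rho^\beta$. The upper bound uses $\E\zeta^\beta<\infty$, and the lower bound uses the event $1\le\rho T\le2$. This settles the case $p\ge p^*$.

Now let $s=1/(\rho t_n)\ge1$. Take $T'\sim\text{Pareto}(K+2\beta)$ and $\zeta'\sim\text{Pareto}(2)$, independent of each other and of $\zeta$. The event $T>t_n$ contributes to $n\Phi_n(\rho)$ a constant multiple of
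\[
p^*\,\E[1\wedge(T'\zeta/s)^2]=p^*\,\Pb(T'\zeta\zeta'>s).
\]
The event $T\le t_n$ contributes at most $Cp^*\,\E[(\zeta/s)^2\wedge(\zeta/s)^\beta]$. Since $\beta<K+\alpha$, this is at most $Cp^*\,\E[1\wedge(\zeta/s)^2]$, which is of no larger order than the first contribution. The variable $\log(T'\zeta\zeta')$ is a sum of independent exponential variables with rates $K+2\beta$, $K+\alpha$ and 2. Hence $n\Phi_n(\rho)\asymp p^*s^{-\lambda}\log^l(es)$. Equating this to $p$ gives the last formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Repeat Steps 2 and 4 of the proof of Theorem \ref{t2}(2) with $g=0$. Treat no observation as isolated, and omit the responses with $R_i>r$. Then \eqref{7.11} holds with $\omega_i=\one\{R_i\le r\}\E_{\bh}\jp{\bu_i}^{2k-2}$. Since $\alpha<2k$,
\[
\sum_i\E A_i\le Cn\varrho^2\,\E[(1+R)^{2k}\one\{R\le r\}]\le Cn\varrho^2r^{2k-\alpha}.
\]
This is at most $(p-K)/4$ for $\varrho=c\,r^{\alpha/2-k}\sqrt{p/n}$.
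\end{proof}

\end{document}
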